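# Redundancy and Capacity Agree up to a Logarithmic Factor for On-Line Learning with Any Memoryless Class on a Finite Label Alphabet

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study on-line learning with log-loss in the stochastic setting. The features arrive causally from an adversary who knows the true parameter and sees the past labels. We compare the minimax redundancy $R_n$ with the capacity $C_n$ of the channel from the parameter to the labels, where the features may depend on past labels only. For every memoryless class with $M\ge2$ labels and every horizon $n\ge2$, we prove $C_n\le R_n\le K\ln(\min\{n,M\})\,C_n$ with an absolute constant $K$. For a fixed label alphabet, redundancy and capacity therefore have the same order. Over all finite alphabets, their worst ratio is $\Theta(\ln n)$. Equality can fail for binary labels, and for classes with memory the ratio can be linear in $n$.**

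## I. Introduction

A universal predictor assigns probabilities to the next label without knowing which source in a class generates the data. Its redundancy is its expected excess log-loss over the true source. The Redundancy-Capacity theorem [1], [2], [3] identifies the minimax redundancy with the capacity of the channel from the parameter to the data. A strong version appears in [4].

In on-line learning, a feature is revealed before each label. Shayovitz and Feder [5] extended the theorem to classes in which the features divide the labels into sub-sequences with separate parameters. They showed that the minimax redundancy, given the feature sequence, is the sum of the capacities of the sub-sequences. Their optimal prior depends on the entire feature sequence. They asked whether a Redundancy-Capacity theorem exists for other classes, such as those in which an unknown Perceptron determines the partition.

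Related results in the stochastic setting concern restricted classes or random features [6], [7]. Vituri and Feder [8, Thm. 4] give a capacity formula for i.i.d. features of known distribution, and describe the supervised on-line problem as largely unresolved. More is known for individual label sequences. Liu, Attias and Roy [9] proved that the minimax regret equals the regret on the worst *feature tree* announced in advance. Jia, Polyanskiy and Rakhlin [10] used this reduction to obtain entropy bounds.

*Does the worst feature tree also determine the minimax redundancy?* A fixed tree defines an ordinary channel from the parameter to the labels, so a positive answer would be a Redundancy-Capacity theorem. We show that for memoryless classes the answer is positive up to a factor $O(\ln\min\{n,M\})$. We also show that the dependence on $n$ is optimal when the alphabet is unrestricted.

The proof draws on several earlier ideas. Induction on subclasses, with a tree as the potential, goes back to Littlestone [11]; see also [12]. The tail splitting in Lemma 3 is in the spirit of Mendelson and Vershynin [13]. Lemma 1 adapts stack decoding of random tree codes [14], whose use in interactive problems is related to [15]. Lemma 2 uses random coding with expurgation.

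## II. Problem Definition and Main Result

Logarithms are natural, and all priors have finite support. The notation $O(\cdot)$ hides absolute constants.

### A. Hypotheses Class Definition

Features lie in an arbitrary set $\mathcal X$ and labels in $\{1,\dots,M\}$. A class is a family of conditional distributions $p_\theta(y_t|x^t,y^{t-1})$ indexed by an arbitrary set $\Theta$. It is *memoryless* if these distributions have the form $p_\theta(y_t|x_t)$.

A *feature tree* $\mathbf x$ specifies each feature as a function of the past labels, $X_t=x_t(Y^{t-1})$. A pair $(\theta,\mathbf x)$ determines the law of $(X^n,Y^n)$.

### B. Minimax Redundancy Definition

A learner $q$ predicts with distributions $q_t(\cdot|x^t,y^{t-1})$. Its redundancy is

$$r(q;\theta,\mathbf x)=\mathbb E\sum_{t=1}^n\ln\frac{p_\theta(Y_t|X^t,Y^{t-1})}{q_t(Y_t|X^t,Y^{t-1})}.$$

The minimax redundancy and the capacity are

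$$R_n=\inf_q\sup_{\theta,\mathbf x}r(q;\theta,\mathbf x),\qquad C_n=\sup_{\mathbf x}\sup_{\pi(\theta)}I(\theta;Y^n).$$

In $R_n$ the tree may be chosen to suit $\theta$, and the learner does not know it. In $C_n$ a single tree serves all parameters.

### C. Main Result

**Theorem 1 (Redundancy-Capacity theorem for memoryless classes).** There is an absolute constant $K$ such that, for every memoryless class with $M\ge2$ labels and every $n\ge2$,

$$C_n\le R_n\le K\ln(\min\{n,M\})\,C_n .$$

**Theorem 2 (Limits of the equivalence).** There is an absolute constant $c>0$ for which the following hold.

1) For all $n\ge2$ and $M\ge8$, some memoryless class with at most $M$ labels has $R_n\ge c\ln(\min\{n,\log_2M\})\,C_n>0$.

2) Some binary memoryless class has $R_n\ge(1+c)C_n>0$ for all $n\ge2$.

3) For every even $n$, some binary class with memory has $R_n\ge\frac n2\ln2$ and $C_n<3$.

### D. Observations

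Theorem 1 needs no factorization, smoothness or lower bound on the label probabilities. Its constant does not depend on $\mathcal X$ or $\Theta$. It applies to the Perceptron classes raised in [5] whenever the labels within each cell are i.i.d.

Together, the two theorems show that the largest ratio $R_n/C_n$ over memoryless classes on finite alphabets is $\Theta(\ln n)$. They also show that the exact reduction of [9] has no counterpart for redundancy.

## III. Proof of the Redundancy-Capacity Theorem

We first solve the maximin problem. We then define a potential $V$, built from codes whose messages are sets of hypotheses, and bound it by the capacity. Next we show that a label can be very informative only if the prior contains such a code with heavy sets. An induction then bounds the redundancy by $V$.

### A. Maximin Redundancy Solution

For a prior $\mu$ on pairs $(\theta,\mathbf x)$, let

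$$B_n(\mu)=\sum_{t=1}^nI(\theta;Y_t|X^t,Y^{t-1}).$$

The following is the standard minimax argument.

**Proposition 1.** For any class and any nonempty set $\mathcal S$ of pairs $(\theta,\mathbf x)$,

$$\inf_q\sup_{\mathcal S}r=\sup_{\mu\text{ on }\mathcal S}B_n(\mu).$$

*Proof.* We have

$$\mathbb E_\mu r=B_n(\mu)+\sum_t\mathbb E\,D\big(P(\cdot|X^t,Y^{t-1})\,\|\,q_t\big),$$

so $B_n(\mu)=\min_q\mathbb E_\mu r$. Replacing each $q_t$ by $(1-\varepsilon)q_t+\varepsilon/M$ costs at most $-n\ln(1-\varepsilon)$.

The learners with $q_t\ge\varepsilon/M$ form a compact convex set in the product topology. On this set $\mathbb E_\mu r$ is finite, continuous and convex in $q$, and it is affine in $\mu$. Under these conditions Fan's theorem [16] exchanges the minimum and the supremum. Now let $\varepsilon\to0$. ∎

Taking $\mathcal S=\Theta\times\{x^n\}$ for a product class recovers the sum of capacities in [5]. Restricting $\mu$ to one tree gives $C_n\le R_n$.

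For the rest of this section the class is memoryless. Conditioning on past labels only changes the prior, so

$$C_{a+b}\le C_a+C_b. \tag{1}$$

When a feature is fixed, we write $p_\theta$ for the label distribution and $J(\nu)=I(\theta;Y)$ under the prior $\nu$. We write $\nu_A$ for $\nu$ conditioned on a set $A$. The label distributions under $\nu$ and $\nu_A$ are $\bar p$ and $\bar p_A$.

We use a strong data processing inequality of Ordentlich and Polyanskiy [17]. If $\sum_y(\sqrt{p_\theta(y)}-\sqrt{p_{\theta'}(y)})^2\le h$ for all $\theta,\theta'$, then $I(U;Y)\le hI(U;\theta)$ for every Markov chain $U-\theta-Y$. For $b$ labels at the same feature, $I(\theta;Y^b)=bJ(\nu)-\sum_tI(Y_t;Y^{t-1})$. Hence

$$I(\theta;Y^b)\ge bJ(\nu)/2\qquad\text{if }b=1\text{ or }bh\le1. \tag{2}$$

### B. Lower Bound on the Capacity

Fix $T>0$ and put $\eta=1/1152$. A *$T$-code* in a finite set $F\subseteq\Theta$ consists of:

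- disjoint nonempty sets $F_1,\dots,F_k\subseteq F$, with $k\ge2$;
- positive probabilities $r_1,\dots,r_k$ summing to one, for which we put $g=\min_i\ln(1/r_i)$;
- a test that uses at most $Tg$ labels at one feature and, for every $i$ and every $\theta\in F_i$, returns $i$ with error probability at most $\eta\min\{g,1\}$.

The code is *uniform* if $r_i=1/k$. For a uniform code, $T\ln k$ labels and error probability $\eta/2$ are allowed.

A *$T$-tree* on $F$ is a finite tree whose root carries $F$. Each internal node has a $T$-code in the set it carries. Its children carry the sets $F_i$, and the edges to them have probabilities $r_i$. This defines a distribution on the leaves.

Let $V(F)$ be the supremum of the leaf entropy over $T$-trees on $F$. Then $V$ is monotone, and every $T$-code in $F$ satisfies

$$V(F)\ge H(r)+\sum_ir_iV(F_i). \tag{3}$$

**Lemma 1.** If $T=n/(1440(C_n+1))$, then $V(F)\le5C_n+34$ for every finite $F$.

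*Proof.* Take a nontrivial $T$-tree with leaf distribution $\pi$ and entropy $H$. Pick one parameter in the set of each leaf, and draw the true leaf $\ell$ from $\pi$. We construct an experiment that locates $\ell$ with the help of a hint. Conditioning on the hint will only change the prior.

*Stages.* Call a node *large* if its code has $g>72$, and call $\ln(1/r_i)$ the surprisal of an edge.

A stage starting at a large node $v$ performs that node's test and has size $s_v=\lceil g/72\rceil$. A stage starting at any other internal node has size $s_v=1$. It performs tests and follows their answers until the accumulated surprisal reaches 72, or until it arrives at a large node or a leaf. The values of $g$ along such a stage sum to at most 144.

Thus a stage uses at most $144Ts_v$ labels. If it starts on the true path, it errs with probability at most $144\eta=1/8$.

Starting from the root, contract the stages into edges, and put $s_v=1$ at the leaves. Let $S$ be the total size of the stages on the path to $\ell$. A stage of surprisal less than 72 is either last or followed by a large node. At a large node $s_v+1\le g/24$. Therefore

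$$S\le1+\tfrac1{24}\ln\tfrac1{\pi(\ell)},\qquad \mathbb ES\le1+H/24.$$

*The hint.* Mark all edges on the true path. Mark each other edge independently, with probability $1/(8s_w)$ if it enters $w$. The hint $\Xi$ consists of the marks and the integer $S$.

Compare its conditional law with the law under which all edges are marked independently with these probabilities, and $S$ has probability $2^{-S}$. Since $\ln(8s)\le s\ln8$ for $s\ge1$,

$$I(\ell;\Xi)\le\mathbb ES\cdot\ln16. \tag{4}$$

*The experiment.* Initially only the root is open, with weight 1. Repeat the following step, breaking ties by a fixed rule.

1) Choose the open internal node $v$ of largest weight $\omega_v$, and run its stage on fresh labels.

2) If the resulting child is not open and its edge is marked, open it with weight $2\omega_v$.

3) Halve $\omega_v$.

Condition on $\ell$. Let $v^*$ be the deepest open node on the true path, and let $S^*$ be the total size of the stages from $v^*$ to $\ell$. Put

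$$\Psi=\sum_{v\text{ open},\ v\ne v^*}s_v\,\omega_v/\omega_{v^*}.$$

An edge examined earlier opens nothing new. The mark of an unexamined edge off the true path is independent of the past. There are two cases.

- If $v\ne v^*$, only a node off the true path can be opened. The expected change of $\Psi$ is at most $(\omega_v/\omega_{v^*})(\frac14-\frac{s_v}2)\le-s_v/4$.
- If $v=v^*$, a correct answer changes $\Psi$ to $\Psi/2+s_v/4$ and reduces $S^*$ by $s_v$. After a wrong answer, the expected new value of $\Psi$ is at most $2\Psi+1/2$. In expectation, $\Psi$ therefore rises by at most $s_v/2$, and $S^*$ falls by at least $7s_v/8$.

In both cases the nonnegative quantity $4\Psi+5S^*$ falls by at least $s_v$ in expectation. It starts at $5S$. The expected total size of the stages run until $\ell$ opens is thus at most $5S$.

Stop the experiment before the total size exceeds $10S$. At most $10S$ leaves are then open. For every $\ell$, they include $\ell$ with probability at least $1/2$.

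*Information.* Let $\mathbf Y$ be the observed labels. Given $\Xi$, the experiment is a feature tree with at most $1440TS$ rounds. By (1) and the choice of $T$,

$$I(\ell;\mathbf Y|\Xi)\le C_n+\mathbb ES. \tag{5}$$

Assign each leaf the weight $\pi(\ell)/2$, plus $1/(20S)$ if it is open. These weights sum to at most one, so

$$H(\ell|\mathbf Y,\Xi)\le\mathbb E\ln(20S)+H/2\le3\,\mathbb ES+H/2.$$

With (4) and (5), this gives $H/2\le C_n+7\,\mathbb ES\le C_n+7+7H/24$. Hence $H\le5C_n+34$. ∎

### C. Priors Without Heavy Codes

Call a prior *$(T,\beta)$-sparse* if every uniform $T$-code with $k$ sets in its support has a set of mass less than $k^{-\beta}$.

**Lemma 2.** There is an absolute constant $K_1$ with the following property. Consider a class with a single feature, an integer $n\ge2$, and $0<T\le n$. Let $\nu$ be $(T,K_1\ln n)$-sparse, and suppose $I(\theta;Y^n)\le n/T$ for every prior on its support. Then $J(\nu)\le K_1(\ln n)/T$.

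*Proof.* Put $\lambda=c_0\ln n$ and $\rho=\gamma^2\lambda$, where $c_0$ and $\gamma$ are sufficiently large absolute constants. The constants in $O(\cdot)$ below do not depend on them. We assume that $\nu$ is $(T,25\rho)$-sparse and prove $J:=J(\nu)=O(\rho/T)$. We may assume $J\ge1/T$.

**Step 1: heavy sets have nearby label distributions.** We claim that

$$\nu(A)\ge e^{-3\rho}\quad\Longrightarrow\quad D(\bar p_A\|\bar p)\le c_1\rho/T,\qquad c_1=324/\eta. \tag{6}$$

On the support of $\bar p$, let

$$f=\frac{\bar p_A-\bar p}{\bar p_A+\bar p},\qquad \delta=\sum_y\frac{(\bar p_A-\bar p)^2}{\bar p_A+\bar p}\le2.$$

For $0\le t\le e^{3\rho}$ we have $t\ln t-t+1\le18\rho(t-1)^2/(t+1)$. Since $\bar p_A\le e^{3\rho}\bar p$, it follows that $D(\bar p_A\|\bar p)\le18\rho\delta$.

Suppose $\delta>18/(\eta T)$. Put $m_\theta=\mathbb E_\theta f$ and $v_\theta=\mathbb E_\theta f^2$. The $\nu_A$-mean of $m_\theta-v_\theta/2$ exceeds the $\nu$-mean of $m_\theta+v_\theta/2$ by $\delta/2$. Let $\tau$ be the midpoint of these means, and set

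$$F_1=\{m_\theta-v_\theta/2\ge\tau+\delta/8\},\qquad F_2=\{m_\theta+v_\theta/2\le\tau-\delta/8\}.$$

Both functions range over intervals of length 2. Hence $\nu_A(F_1)$ and $\nu(F_2)$ are at least $\delta/18\ge1/n$, and both sets have $\nu$-mass at least $e^{-4\rho}$.

Compare $\tau$ with the average of $f$ over $m=\lfloor T\ln2\rfloor\ge T/2$ labels. By Chebyshev's inequality, the error on either set is at most

$$\frac{v_\theta}{m(\delta/8+v_\theta/2)^2}\le\frac4{m\delta}\le\frac\eta2.$$

This contradicts sparsity and proves (6).

**Step 2: restriction to one level.** Let $D_\theta=D(p_\theta\|\bar p)$ and $A_i=\{2^{i-1}J\le D_\theta<2^iJ\}$ for $i\ge0$. Since $\sum_i2^i\nu(A_i)\ge1/2$, some $A=A_i$ has mass at least $4^{-i-1}$. Put $d=2^{i-1}J$. Then

$$d\le J(\nu_A)+D(\bar p_A\|\bar p)\le n/T+(i+1)\ln4.$$

As $J\ge1/T$ and $T\le n$, this forces $i=O(\ln n)$, so $\nu(A)\ge e^{-\lambda}$. It suffices to prove $d=O(\rho/T)$.

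From now on $\theta\sim\nu_A$, and $Y,U_1,U_2,\dots$ are independent labels given $\theta$. Define

$$q_a=P(Y=\cdot\,|U^a),\qquad \epsilon(a)=I(\theta;Y|U^a),\qquad \imath(u)=\ln\frac{P(\theta|u)}{\nu_A(\theta)}.$$

The sequence $\epsilon(a)$ is nonincreasing, with $\epsilon(0)\le2d$ and $\epsilon(n-1)\le1/T$. Also,

$$\mathbb E\,\imath(U^a)^+\le I(\theta;U^a)+1\le2da+1. \tag{7}$$

**Step 3: the first labels teach little.** Let $N_0$ be the least element of $\{1,2,4,\dots\}$ that is at least $\gamma\lambda/d$. Put $a_0=2N_0-2$, so that $a_0\le4\gamma\lambda/d$.

For a fixed value of $U^{a_0}$, let $A'$ be the set of parameters with

$$D_\theta-D(p_\theta\|q_{a_0})=\mathbb E_\theta\ln(q_{a_0}/\bar p)>c_1\rho/T.$$

If $A'$ is nonempty, averaging gives $D(\bar p_{A'}\|\bar p)>c_1\rho/T$. By (6), $\nu_A(A')\le e^{-2\rho}$. So $A'\cap\{\imath\le\rho\}$ has posterior probability at most $e^{-\rho}$.

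By (7), $P(\imath(U^{a_0})>\rho)\le9/\gamma$. Since $d\le D_\theta\le2d$ on $A$,

$$\epsilon(a_0)\ge d-c_1\rho/T-2d(e^{-\rho}+9/\gamma)\ge d/2-c_1\rho/T. \tag{8}$$

**Step 4: strong evidence is rare.** Let $W,Z,Y^m$ be disjoint blocks of labels, with $m\ge1$ and $W$ possibly empty. Let $\Phi\ge0$ satisfy

$$\sum_zP(z|w)\,\Phi(w,z,y^m)\le1\quad\text{for all }w,y^m. \tag{9}$$

Fix $G\ge\lambda$, and put $c_2=10\ln(4/\eta)$ and $p=c_2m/(TG)$. Call $(\theta,w,z)$ *bad* if

$$\imath(w,z)\le4\rho G\qquad\text{and}\qquad P_\theta\big(\Phi(w,z,Y^m)\ge e^G\big)\ge p.$$

We claim that

$$P(\text{bad})\le\alpha:=e^{-G/4}. \tag{10}$$

Otherwise $p\le1$, and we can fix $w$ with $P(\text{bad}|w)>\alpha$. The set $\mathcal Z$ of values $z$ with $P(\text{bad}|w,z)\ge\alpha/2$ has $P(\mathcal Z|w)\ge\alpha/2$.

Observe $t=\lceil\ln(4/\eta)/p\rceil$ batches of $m$ labels, so that $tm\le TG/5$. Say that $z$ *passes* if $\Phi\ge e^G$ on some batch. For a bad triple, $z$ passes under $\theta$ with probability at least $1-\eta/4$.

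Draw $k=\lceil e^{G/4}\rceil$ independent codewords $z_i$ from $P(\cdot|w,\mathcal Z)$. Draw $\theta_i$ from $P(\cdot|w,z_i,\text{bad})$. By (9), the average probability under $\theta_i$ that a codeword with another index passes is at most

$$(k-1)\cdot2te^{-G}/\alpha\le2nGe^{-G/2}\le\eta/16.$$

Let $F_i$ consist of the parameters that are bad with $(w,z_i)$ and under which this event has probability at most $\eta/4$. By Markov's inequality, $P(\theta_i\in F_i)\ge3/4$. For some codebook, at least $k/2\ge e^{G/5}$ indices therefore satisfy $P(F_i|w,z_i,\text{bad})\ge1/2$. Keep these indices.

The test that returns the unique passing index errs with probability at most $\eta/2$ on each $F_i$. In particular the sets are disjoint, and they form a uniform $T$-code. Each has

$$\nu(F_i)\ge e^{-\lambda}e^{-4\rho G}\alpha/4\ge e^{-5\rho G}.$$

This contradicts sparsity and proves (10).

**Step 5: moderate increments.** Let $N$ be a power of two with $N_0\le N\le n$, and put $G_0=2\lambda+2c_2N/T$. For $N-1\le a\le2N-2$, define

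$$\Delta_{N,a}=\ln\frac{q_{a+3N}(Y)}{q_a(Y)},\qquad G_{N,a}=\max\{G_0,\ \imath(U^{a+3N})/\rho\}.$$

Monotonicity of $\epsilon$ gives

$$\mathbb E\Delta_{N,a}=\epsilon(a)-\epsilon(a+3N)\ge\epsilon(2N-2)-\epsilon(4N-2). \tag{11}$$

We claim that

$$\sum_a\mathbb E\min\{\Delta_{N,a},G_{N,a}\}=O(\lambda+N/T+Nd/\rho). \tag{12}$$

Take a block $Z$ of $3N$ labels and further labels $Y_1,Y_2,\dots$. Put $\xi_a=\ln P(Z|Y^a)$ and $\imath_a=\imath(Y^a,Z)$. By exchangeability and Bayes' rule, $(\Delta_{N,a},\imath(U^{a+3N}))$ has the law of $(\xi_{a+1}-\xi_a,\imath_a)$.

Define the *level* at time $a$ as the least element of $\{G_0,2G_0,4G_0,\dots\}$ that is at least $\max_{N-1\le a'\le a}\imath_{a'}/\rho$. Cut the $N$ steps into runs. A run of level $G$ ends when $\xi$ has risen by $2G$ since its start, when the level increases, or when the steps run out. The increments of a run, each truncated at $G$, sum to at most $3G$.

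For a run starting at $a$, apply Step 4 with $W=Y^a$, $m=N$ and

$$\Phi=\frac1N\sum_{j=1}^N\frac{P(Z|Y^{a+j})}{P(Z|Y^a)}.$$

Here and below, undefined ratios are set to zero. A rise of $2G$ gives $\Phi\ge e^G$. Unless the starting triple is bad, this has conditional probability at most $c_2N/(TG)\le1/2$.

Let $n_G$ be the number of runs of level $G$, and let $G^*$ be the last level. Every run of level $G$ except the first follows a run of that level that ended with a rise. By (10),

$$\mathbb En_G\le P(G^*\ge G)+\tfrac12\mathbb En_G+Ne^{-G/4}.$$

Hence $\sum_G3G\,\mathbb En_G\le12\,\mathbb EG^*+O(1)$, where $G^*\le G_0+2\max_a\imath_a^+/\rho$.

Given $\theta$, the process $e^{-\imath_a}$ is a nonnegative supermartingale. Once $\imath_a$ exceeds $u$, its last value exceeds $u-1$ with probability at least $1/2$. Therefore (7) gives $\mathbb E\max_a\imath_a^+=O(1+Nd)$, and (12) follows.

For each $N$, choose the index $a_N$ with the smallest term in (12). Write $\Delta_N$ and $G_N$ for the corresponding variables. There are at most $\log_2(2n)\le\lambda$ values of $N$, and $\lambda/N_0\le d/\gamma$. Thus

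$$\sum_N\mathbb E\min\{\Delta_N,G_N\}=O(d/\gamma+\lambda/T). \tag{13}$$

**Step 6: large increments.** Divide the values of $N$ into three groups according to $\log_2N$ modulo 3. Within a group, the intervals $(a_N,a_N+3N]$ are disjoint. Fix a nonempty group. With all indices restricted to it, put

$$\Sigma=\sum_N\Delta_N\mathbf 1\{\Delta_N>G_N\},\qquad \Phi_N=\prod_{N'\le N}\frac{1+e^{\Delta_{N'}}}2,\qquad Z_N=U^{a_N+3N}.$$

For each $y$, the sequence $q_a(y)$ is a martingale. So $\Phi_N$ satisfies (9) with $Z=Z_N$, empty $W$ and $m=1$. Moreover,

$$\ln\Phi_N\ge\sum_{N'\le N}\Delta_{N'}^+-\ln(2n).$$

Either $\Sigma=0$, or $2G\le\Sigma<4G$ for some $G=2^j(\lambda+1/T)$ with $j\ge0$. Fix such a $G$. Let $\bar N$ be the largest index in the group. Let $N^*$ be the largest index with $\imath(Z_N)\le4\rho G$; it does not depend on $Y$.

If $2G\le\Sigma<4G$, every index that contributes to $\Sigma$ has $\imath(Z_N)<\rho\Delta_N<4\rho G$. Hence $N^*$ exists, and both $\ln\Phi_{N^*}$ and $\ln\Phi_{\bar N}$ are at least $3G/2$.

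By (9), $\mathbb E[\Phi_{\bar N}e^{-\imath(Z_{\bar N})}]\le1$. So the event $\{\ln\Phi_{\bar N}\ge3G/2,\ \imath(Z_{\bar N})<G\}$ has probability at most $e^{-G/2}$. By (10), the probability that any index gives a bad triple is at most $\lambda e^{-G/4}$. Conditioning on $\theta$ and the labels $U$, we obtain

$$P(2G\le\Sigma<4G)\le\frac{c_2}{TG}\,P\big(\imath(Z_{\bar N})\ge G\big)+\lambda e^{-G/4}+e^{-G/2}.$$

Multiply by $4G$ and sum over $G$. The exponential terms contribute $O(1/n)=O(1/T)$. Since $\mathbb E\,\imath(Z_{\bar N})^+\le5n/T+1$, Jensen's inequality gives

$$\sum_GP\big(\imath(Z_{\bar N})\ge G\big)\le\mathbb E\log_2\big(2+2T\,\imath(Z_{\bar N})^+\big)=O(\ln n).$$

Thus $\mathbb E\Sigma=O(\lambda/T)$ for each group.

Finally, sum (11) over $N$ and use (13) and $\epsilon(n-1)\le1/T$. This gives

$$\epsilon(a_0)=O(d/\gamma+\lambda/T),$$

which also holds if $N_0>n$. For large $\gamma$, comparison with (8) yields $d=O(\rho/T)$. ∎

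### D. Reducible Priors and Small Alphabets

Let $\nu$ have support $F$. Call $\nu$ *$\beta$-reducible* if there is a finite random variable $Z$, jointly distributed with $\theta$, such that every posterior support $F_Z$ is a proper subset of $F$ and

$$H(Z)\le\beta\big(V(F)-\mathbb EV(F_Z)\big).$$

A prior that is not $(\beta+2)$-reducible is $(T,\beta)$-sparse. To see this, suppose a uniform code has smallest set mass $b\ge k^{-\beta}$. For $\theta\in F_i$, put $Z=i$ with probability $b/\nu(F_i)$. In all other cases put $Z=0$. The outcome $Z=0$ excludes the lightest set, so all posterior supports are proper. Moreover,

$$H(Z)\le kb\ln(e/b)\le(\beta+2)\,kb\ln k,$$

while (3) gives $V(F)-\mathbb EV(F_Z)\ge kb\ln k$.

**Lemma 3.** There is an absolute constant $K_2$ such that, for every $T>0$, a prior $\nu$ that is not $(K_2\ln M)$-reducible satisfies $J(\nu)\le K_2(\ln M)/T$ at every feature.

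*Proof.* Since $J(\nu)\le\ln M$, we may assume $T\ge1$. Take $K_2$ large enough that $K_2\ln 2\ge64$. Put $z_y=\sqrt{p_\theta(y)}$, and let $m_y$ be a median of $z_y$ under $\nu$. Put $\kappa=8\ln(2/\eta)$ and $\sigma^2=\kappa/T$.

**Step 1: light tails.** We claim that, for all $y$ and all integers $j\ge0$,

$$\nu\big(z_y>m_y+(2^j-1)\sigma\big)\le16^{-j}, \tag{14}$$

and likewise for the lower tail. Suppose $j\ge1$ is the first index at which (14) fails for some fixed $y$. Put

$$F_1=\{z_y\le m_y+(2^{j-1}-1)\sigma\},\qquad F_2=\{z_y>m_y+(2^j-1)\sigma\}.$$

The gap between the sets is $\delta=2^{j-1}\sigma\le1$. With $r=2^{-j}$, we have $Tr=\kappa2^{j-2}/\delta^2\ge1$.

Count the occurrences of $y$ among $m=\lfloor Tr\rfloor$ labels. Apply the Bhattacharyya bound to the closest pair of probabilities in the two sets. By monotonicity, it gives a threshold test whose error on both sets is at most

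$$e^{-m\delta^2/2}\le e^{-\kappa2^{j-4}}\le\eta r.$$

So $F_1,F_2$, with probabilities $1-r,r$, form a $T$-code.

Let $Z$ indicate whether $\theta$ lies in $F_1$, in $F_2$, or in neither. We have $\nu(F_1)\ge1/2$ and $\nu(F_2)>8^{-j}r$. Multiplying (3) by $8^{-j}$ and using monotonicity of $V$ gives

$$V(F)-\mathbb EV(F_Z)\ge16^{-j}j\ln2.$$

The mass $s$ outside $F_1$ is at most $16^{1-j}$, so

$$H(Z)\le s\ln(2e/s)\le64\cdot16^{-j}j\ln2.$$

Thus $\nu$ is 64-reducible, a contradiction. The lower tail is symmetric.

**Step 2: restriction to a core.** Let $w=1+\max_y|z_y-m_y|/\sigma$. Choose a power of two $t\in[M^3,2M^3)$, and let $A=\{w\le t\}$. Step 1 gives $\nu(w>2^j)\le2M16^{-j}$. Hence

$$\nu(A)\ge1/2,\qquad \mathbb E[w^3\mathbf 1\{w>t\}]\le32M/t.$$

For $u>0$, the inequality $\ln s\le s-1$ gives

$$\phi(z,u):=z^2\ln\frac{z^2}{u^2}-z^2+u^2\le(z-u)^2\Big(1+\frac{2z}u\Big). \tag{15}$$

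For any positive numbers $u_y$, we have $J(\nu)\le\mathbb E\sum_y\phi(z_y,u_y)$.

Choose $u_y^2=\bar p_A(y)+\sigma^2/M$. On $A$, the sum is at most $D(p_\theta\|\bar p_A)+\sigma^2$. Outside $A$, we have $|z_y-u_y|\le2w\sigma$, so (15) bounds the sum by $28M^{3/2}w^3\sigma^2$. Therefore

$$J(\nu)\le J(\nu_A)+O(1/T). \tag{16}$$

**Step 3: grouping labels.** The squared Hellinger diameter of $A$ is at most $h=4Mt^2\sigma^2$. Treat $b=\max\{1,\lfloor1/h\rfloor\}$ labels as a single label, and put $T'=T/b$. Then $1\le T'\le2Th=O(M^7)$.

Let $n'=\lceil c_3M^2T'\rceil$ and $N=n'b$, where $c_3$ is a large absolute constant. Partition the range of the vector $z$ on $A$ into cubes of side $N^{-1/2}$. Applying (15) at the upper corner of a cube shows that $N$ labels carry at most $3M$ nats given the cube. So every prior on $A$ satisfies

$$I(\theta;Y^N)\le M\ln(2+2t\sigma\sqrt N)+3M=O\big(M\ln(c_3M)\big)\le n'/T'.$$

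A $T'$-code for grouped labels is a $T$-code for the original labels. Since $\nu(A)\ge1/2$, the prior $\nu_A$ is $(T',K_2\ln M-3)$-sparse for the grouped labels.

We have $\ln n'=O(\ln M)$. For large $K_2$, Lemma 2 therefore applies with $(n',T')$ and gives $I(\theta;Y^b)=O(\ln M)/T'$ under $\nu_A$. By (2), $J(\nu_A)=O(\ln M)/T$, with a constant independent of $K_2$. Now use (16). ∎

### E. Upper Bound on Minimax Redundancy

Take $T=n/(1440(C_n+1))$, so that $T\le n$ and $C_n\le n/T$. By Lemmas 2 and 3, there is $\beta=O(\ln\min\{n,M\})$ such that every prior is either $\beta$-reducible or has $J\le\beta/T$ at every feature.

Let $\mu$ be a prior on parameters and trees of depth $k$, and let its parameter marginal have support $F$. We prove

$$B_k(\mu)\le\beta V(F)+k\beta/T \tag{17}$$

by induction on $k$ and, for fixed $k$, on $|F|$. The cases $k=0$ and $|F|=1$ are immediate.

The value $B_k(\mu)$ is the average of its values conditioned on $X_1$. We may therefore assume that the first feature is fixed.

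If $J\le\beta/T$ at this feature, the first term of $B_k$ is at most $\beta/T$. The remaining terms are an average of values $B_{k-1}$ for posteriors with parameters in $F$. This gives (17).

Otherwise, take a reducing variable $Z$, generated from $\theta$. Form the Bayes mixture, with weights $P(Z=z)$, of the optimal learners for the conditional priors $\mu_z$. This mixture is causal, and its loss exceeds that of learner $z$ by at most $\ln(1/P(Z=z))$. Hence

$$B_k(\mu)\le H(Z)+\mathbb EB_k(\mu_Z)\le H(Z)+\beta\,\mathbb EV(F_Z)+k\beta/T,$$

which again gives (17).

Proposition 1, Lemma 1 and (17) yield $R_n=O(\beta(C_n+1))$. This proves the theorem when $C_n\ge1/6$.

Suppose $C_n<1/6$, and consider two parameters at squared Hellinger distance $h$ at some feature. Divergence dominates squared Hellinger distance. With the triangle inequality, this shows that the uniform prior on the two parameters has

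$$I(\theta;Y^n)\ge\tfrac12\big(1-(1-h/2)^n\big).$$

Thus $h\le1/n$ for every pair and every feature. By (2), $J\le2C_n/n$ for every prior and every feature. Proposition 1 then gives $R_n\le2C_n$. This completes the proof of Theorem 1. ∎

## IV. Proof of the Limits of the Equivalence

### A. Large Alphabets

Let $L=\min\{n,\lfloor\log_2M\rfloor-1\}\ge2$. A parameter is an infinite sequence of $L$-bit words, and a feature is a finite sequence of such words. A round is a *hit* if its feature is a prefix of $\theta$.

On a hit, the label consists of the first $\Lambda$ bits of the next word. The lengths $\Lambda\in\{1,\dots,L\}$ are independent, with $P(\Lambda\ge j)=1/j$. In other rounds the label is empty. There are $2^{L+1}-1\le M$ labels.

Draw the first $n$ words uniformly, and let $X_t$ consist of the first $t-1$ words. Proposition 1 gives

$$R_n\ge n\,\mathbb E\Lambda\cdot\ln2\ge n\ln2\cdot\ln L.$$

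It remains to show $C_n=O(n)$. Fix a prior and a tree, and prepend a round with the empty feature.

The *anchor* is the longest feature that has produced a hit so far. The *current word* is the word of $\theta$ after the anchor. A *phase* is a maximal run of rounds with the same anchor.

Extend the last phase by querying its anchor until the whole current word appears. Close it by querying the anchor followed by that word. Every phase is now closed by a hit whose feature contains its current word. The expected total length of the phases is at most $n+1+L$.

Fix the history at the start of a phase. We define a subprobability $Q$ on words by simulating the phase. Use a uniformly random current word and the true law of the lengths. Decide by a fair coin whether each round after the first is a hit.

- Answer a hit at a prefix of the anchor from the anchor or the simulated word.
- At a hit on a proper extension of the anchor, stop and output the word that follows the anchor in this feature.
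- At any other hit, abort.

Let $N\ge1$ be the expected length of the real phase, given $\theta$ and the history. By Markov's inequality and a union bound, with probability at least $1/2$ the phase has at most $4N$ rounds and all its label lengths are at most $16N$.

The simulation produces each such transcript with at least $2^{-20N}$ times its true probability. Indeed, it needs to match at most $4N$ coins and $16N$ bits. The true current word $s$ therefore satisfies

$$Q(s)\ge2^{-20N-1}.$$

Now describe the labels as follows. In each round describe the label length, at expected cost at most $\ln2+H(\Lambda)=O(1)$. Whenever a phase begins, describe its current word using $Q$. This determines all the labels, and the total expected cost is $O(n+L)$. Hence $I(\theta;Y^n)\le H(Y^n)=O(n)$, which proves part 1. ∎

### B. Binary Labels

Let $\theta$ be an infinite binary string and $x$ a finite one. If $x$ is a prefix of $\theta$, the label is the next bit, flipped with probability $1/4$. Otherwise it is a fair bit.

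Let $\alpha_0,\alpha_1$ be the prior masses of the cylinder sets of strings beginning with $x0,x1$. With $h_2$ denoting binary entropy,

$$J=(\alpha_0+\alpha_1)\big(\ln2-h_2(\tfrac14)\big)-\Big(\ln2-h_2\big(\tfrac12+\tfrac{\alpha_1-\alpha_0}4\big)\Big).$$

Thus $C_1=\ln2-h_2(1/4)$, and $J$ approaches $C_1$ only if $(\alpha_0,\alpha_1)\to(1/2,1/2)$. Uniform bits, with the true prefixes as features, give $R_n\ge nC_1$.

Suppose a sequence of two-round experiments has information tending to $2C_1$. After the first label, the two cylinders of the first feature have posterior masses tending to $3/4$ and $1/4$. The second feature requires two disjoint cylinders with masses tending to $1/2$. Cylinders are nested or disjoint, so both would have to lie inside the cylinder of mass near $3/4$. This is impossible.

Hence $C_2<2C_1$. By (1), $C_n\le nC_1-\lfloor n/2\rfloor(2C_1-C_2)$, which proves part 2. ∎

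### C. Classes with Memory

Let $n=2m$, and identify $m$-bit strings with the field $\mathbb F$ of size $2^m$. Features lie in $\mathbb F$, and $\theta=(\theta_0,\theta_1)\in\mathbb F^2$.

The first $m$ labels are fair bits, forming $a\in\mathbb F$. If $x_{m+1}=\theta_0+\theta_1a$, the last $m$ labels spell $\theta_1$. Otherwise they are all zero.

Take $\theta$ uniform, and let the adversary supply the matching feature. Given $a$ and this feature, $\theta_1$ is still uniform. Thus $R_n\ge m\ln2$.

Now fix a tree, and let $\alpha_\theta$ be the fraction of values $a$ at which it matches $\theta$. Two points with distinct first coordinates determine one line. Counting pairs, as in the Johnson bound, gives

$$\sum_\theta\alpha_\theta^2=\frac{|\mathbb F|^2+|\mathbb F|(|\mathbb F|-1)}{|\mathbb F|^2}\le2.$$

Predict the first $m$ labels uniformly. For the last $m$ labels, give weight $1/2$ to the zero string, and add weight $\alpha_\theta^2/4$ to the string $\theta_1$ for each $\theta$. The total weight is at most one. The redundancy under any $\theta$ is at most

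$$(1-\alpha_\theta)\ln2+\alpha_\theta\ln(4/\alpha_\theta^2)\le\ln4+2/e<3.$$

This bounds $I(\theta;Y^n)$ for every prior and proves part 3. ∎

## V. Conclusion

For every memoryless class on a finite label alphabet, the capacity of the best feature tree determines the causal minimax redundancy within a factor $O(\ln\min\{n,M\})$. The factor is constant for each fixed alphabet. Over all finite alphabets its optimal order is $\ln n$. Exact equality fails even for binary labels, and the bound does not extend to general classes with memory.

The optimal dependence on $M$ alone remains open: for long horizons, the worst ratio lies between orders $\ln\ln M$ and $\ln M$. The learner is obtained from a minimax argument, and its efficient implementation is not addressed here.
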